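\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\emp}{\varnothing}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}

\title{Existence and limits of noise representations of the prox-functions for extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothing methods for extensive-form games replace the best-response value by a differentiable function.
This can be done by subtracting a prox-function, or by adding noise to the payoffs and taking the expectation.
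On a simplex, the entropy and Gumbel noise give the same smoothing.
The classical argument breaks down when one action is followed by several information sets, as happens in poker.

We ask whether the prox-function of Habara, Fukuda, and Yamashita nevertheless comes from noise, and which other prox-functions do.
First, we show that it does, exactly, in every finite game with perfect recall.
The noise has independent coordinates and can be sampled in linear time.
For payoff vectors with entries in $[-1,1]$, this gives follow-the-perturbed-leader an expected regret of at most $M_Q\sqrt{2T\ln|\Sigma|}$ in $T$ rounds, where $|\Sigma|$ is the number of coordinates and $M_Q$ is the largest $L_1$-norm of a strategy.
The best previous general bound that we know for this algorithm has the number of pure strategies in place of $|\Sigma|$.
Second, we characterize the dilated prox-functions that come from independent noise whose characteristic functions vanish on no interval.
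After the first move of the player, they must be weighted entropies up to linear terms, and each weight must be at least the total weight immediately following any one of its actions.
Third, if a dilated entropy comes from any integrable noise, even a dependent one, then raising each weight by a factor of at most $11(1+\ln M_Q)$ gives one that comes from independent noise.
The logarithm cannot be removed.
\end{abstract}

\section{Introduction}
This study is about the relation between two ways of smoothing the best response in an extensive-form game.
Under perfect recall, the strategies of a player form a polytope $Q\subset\R^\Sigma$, whose coordinates are called \textit{sequences}.
Against a fixed opponent, the payoff is a linear function $\bm\xi^\T\bm x$, and the best-response value $\max_{\bm x\in Q}\bm\xi^\T\bm x$ is not differentiable in $\bm\xi$.
Throughout the paper, games are finite and every information set has at least two actions.

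The first way of smoothing subtracts a strongly convex \textit{prox-function} inside the maximum, as in the \textit{excessive gap technique} (EGT)~\cite{nesterov}.
For extensive-form games one uses \textit{dilated} prox-functions~\cite{hoda}, because their smoothing is computed by one pass over the tree.
Habara, Fukuda, and Yamashita~\cite{hfy}, modifying a function of Farina, Kroer, and Sandholm~\cite{farina}, studied a dilated entropy that can also be written as $\sum_j c_jx_j\ln x_j$ with positive coefficients.
The second way adds a random vector to $\bm\xi$ and takes the expectation, as in \textit{follow-the-perturbed-leader} (FTPL)~\cite{kalai}.
Under mild conditions every noise corresponds to some regularizer, but the converse is false~\cite{hofbauer,abernethy}.

Exact correspondences are known in special cases.
On a simplex, the entropy corresponds to Gumbel noise.
If each action is followed by at most one information set, a dilated entropy gives the nested logit model~\cite{mcfadden}.
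Cardell~\cite{cardell} and Galichon~\cite{galichon} represented this model by independent noise when the weights do not increase down the tree.
In general, however, a player observes a card or a move of the opponent after acting.
The values of several information sets are then added, and a sum of independent Gumbel variables is not Gumbel.
Ling, Fang, and Kolter~\cite{ling} interpreted this case as a nested logit model on a larger tree whose leaves are the pure strategies.
That tree can be exponentially large, and the interpretation does not give noise on the sequences.

Our question is whether the prox-function of~\cite{hfy} is a smoothing by noise on the sequences, and which other dilated prox-functions have this property.
We answer it in three parts.

First, every dilated entropy whose coefficients $c_j$ are non-negative comes from independent noise, which we give in closed form.
This includes the function of~\cite{hfy}.
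As a consequence, for payoff vectors in $[-1,1]^\Sigma$, FTPL attains the expected regret $M_Q\sqrt{2T\ln|\Sigma|}$, where $M_Q:=\max_{\bm x\in Q}\|\bm x\|_1$.
The best general FTPL bound that we know is $O(M_Q\sqrt{T\ln N_Q})$, where $N_Q$ is the number of pure strategies.
It is due to Cohen and Hazan~\cite{cohen} and was recently recovered by Negrea, Terenin, and Farina~\cite{negrea}.
Our bound is never worse in order, and on a balanced tree it reduces $M_Q^{3/2}\sqrt T$ to $M_Q\sqrt{T\ln M_Q}$.

Second, we prove a converse for independent noise whose characteristic functions vanish on no interval.
At every information set that follows an action of the same player, the local prox-function must be an entropy up to a linear term, the coefficients $c_j$ must be non-negative, and the noise must be ours up to translation.
Thus the sign condition, which serves in~\cite{farina,hfy} to prove strong convexity, is also the threshold for a noise representation at these information sets.

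Third, for dilated entropies we bound what dependent noise can add.
It permits weights that are smaller by a factor of at most $11(1+\ln M_Q)$, whatever the depth of the tree, and a logarithmic gain does occur.

The construction combines the induction of~\cite{galichon} with a formula of Kanter~\cite{kanter}.
The converse uses the classical idea of recognizing the Gumbel law from an invariance of the maximum~\cite{yellott,fosgerau}.
Our results do not change the convergence rate of EGT.
Also, the regret bound concerns payoffs bounded in each coordinate.
When the total payoff of a play is bounded instead, the dilated entropy with unit weights is known to be optimal~\cite{fan,soleymani}.

The rest of the paper is organized in the following way.
Section~\ref{sec-pre} collects facts on the Gumbel distribution.
Section~\ref{sec-smoothing} defines the two kinds of smoothing, and Section~\ref{sec-efg} describes strategy sets and dilated functions.
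In Section~\ref{sec-noise}, we construct the noise and derive the regret bound.
Sections~\ref{sec-indep} and~\ref{sec-dep} prove the converses for independent and dependent noise.
Section~\ref{sec-conclusions} gives concluding remarks.

\section{Preliminaries}
\label{sec-pre}
In this section, we fix the notation and recall the probabilistic facts needed later.
For a polytope $P\subset\R^n$ and a continuous convex function $d\colon P\to\R$, let
\[
h_P(\bm\xi):=\max_{\bm x\in P}\bm\xi^\T\bm x,
\qquad
d^*(\bm\xi):=\max_{\bm x\in P}\{\bm\xi^\T\bm x-d(\bm x)\}.
\]
The conjugate $d^*$ determines $d$.
We write $\eqd$ for equality in distribution.

The letter $G$, with or without indices, denotes a standard Gumbel variable, so that $\Prob(G\le r)=\exp(-e^{-r})$.
Distinct Gumbel variables in one formula are independent of each other and of the other variables in it.
The characteristic function $\gamma(t):=\E e^{\ii tG}=\Gamma(1-\ii t)$ has no zeros and satisfies
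\begin{equation}
|\gamma(t)|^2=\frac{\pi t}{\sinh\pi t},
\qquad
\lim_{t\to\infty}\frac{\ln|\gamma(t)|}{t}=-\frac{\pi}{2}.
\label{eqn-gamma}
\end{equation}
We use the following known facts.
\begin{enumerate}[(F1)]
\item For $w>0$ and real numbers $s_1,\dots,s_n$,
\[
\max_a\,(s_a+wG_a)\eqd w\ln\sum_a e^{s_a/w}+wG.
\]
The maximizing index is almost surely unique, is independent of the maximum, and equals $a$ with probability proportional to $e^{s_a/w}$.
\item Suppose that, for every $n$, the maximum of $n$ independent copies of $U$ is distributed as a translate of $U$.
Then $U$ is constant, or $U\eqd r+wG$ for some $r\in\R$ and $w>0$~\cite[Proposition 0.3]{resnick}.
\item Let $0<\alpha<1$, let $\theta$ be uniform on $(0,\pi)$, and let $L$ be an independent exponential variable with mean one.
Then
\[
Z:=\frac{\sin(\alpha\theta)}{(\sin\theta)^{1/\alpha}}
\left(\frac{\sin((1-\alpha)\theta)}{L}\right)^{(1-\alpha)/\alpha}
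\]
satisfies $\E e^{-sZ}=e^{-s^\alpha}$ for $s\ge0$~\cite{kanter}.
\end{enumerate}
For $\lambda,\nu>0$, define $K_{0,\nu}:=0$ and
\[
K_{\lambda,\nu}(\theta):=
\lambda\ln\sin\frac{\lambda\theta}{\lambda+\nu}
+\nu\ln\sin\frac{\nu\theta}{\lambda+\nu}
-(\lambda+\nu)\ln\sin\theta.
\]
The next lemma restates (F3) as a way to turn a sum of two Gumbel variables back into a Gumbel variable.

\begin{lemma}
\label{lem-kanter}
Let $\lambda\ge0$ and $\nu>0$, and let $\theta$ be uniform on $(0,\pi)$.
Then
\[
\lambda G_1+\nu G_2+K_{\lambda,\nu}(\theta)\eqd(\lambda+\nu)G.
\]
\end{lemma}
\begin{proof}
The case $\lambda=0$ is immediate.
Otherwise, apply (F3) with $\alpha=\lambda/(\lambda+\nu)$ and $L=e^{-G_2}$.
Then $\lambda\ln Z=\nu G_2+K_{\lambda,\nu}(\theta)$, and
\[
\Prob(\lambda G_1+\lambda\ln Z\le r)
=\E\exp(-Ze^{-r/\lambda})
=\exp(-e^{-r/(\lambda+\nu)}).\qedhere
\]
\end{proof}

\section{Smoothing methods}
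\label{sec-smoothing}
This section explains the two kinds of smoothing and what it means for them to agree.

\subsection{Smoothing by a prox-function}
A two-player zero-sum game has the form $\min_{\bm x\in Q_1}\max_{\bm y\in Q_2}\bm x^\T\bm A\bm y$.
Given a prox-function $d$ on $Q_2$ and $\mu>0$, EGT replaces the objective $h_{Q_2}(\bm A^\T\bm x)$ by
\[
f_\mu(\bm x):=\mu\,d^*(\bm A^\T\bm x/\mu),
\]
and treats the other player in the same way.
The vector $\nabla d^*(\bm\xi)$ is the \textit{smoothed best response} to $\bm\xi$.
Additive constants in $d$ play no role here.

\subsection{Smoothing by noise}
\begin{definition}
A noise is an integrable random vector $\bm\eta\in\R^n$.
It is called independent if its coordinates are independent.
It represents a continuous convex function $d\colon P\to\R$ if $\E h_P(\bm\xi+\bm\eta)-d^*(\bm\xi)$ does not depend on $\bm\xi\in\R^n$.
\end{definition}
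In that case, $f_\mu(\bm x)$ equals $\E\max_{\bm y\in Q_2}(\bm A^\T\bm x+\mu\bm\eta)^\T\bm y$ up to a constant, for every $\bm A$ and $\mu$.

\begin{lemma}
\label{lem-basic}
Suppose that $\bm\eta$ represents $d\colon P\to\R$.
\begin{enumerate}[(a)]
\item If $d^*$ is differentiable at $\bm\xi$, then the maximizer of $(\bm\xi+\bm\eta)^\T\bm x$ over $P$ is almost surely unique, and its expectation is $\nabla d^*(\bm\xi)$.
\item For every face $F$ of $P$, the noise $\bm\eta$ represents the restriction $d|_F$.
\item For every $\bm b\in\R^n$, the noise $\bm\eta-\bm b$ represents $d(\bm x)+\bm b^\T\bm x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The right and left derivatives of $h_P$ in coordinate $j$ are the largest and smallest values of $x_j$ among the maximizers.
Since $h_P$ is Lipschitz, both have expectation $\partial_jd^*(\bm\xi)$, so they coincide almost surely.

(b) Let $F$ be the set of maximizers of $\bm q^\T\bm x$.
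By compactness and continuity, as $r\to\infty$,
\[
d^*(\bm\xi+r\bm q)-rh_P(\bm q)\to(d|_F)^*(\bm\xi),
\qquad
h_P(\bm\xi+\bm\eta+r\bm q)-rh_P(\bm q)\to h_F(\bm\xi+\bm\eta).
\]
For $r\ge0$, the second expression lies between $h_F(\bm\xi+\bm\eta)$ and $h_P(\bm\xi+\bm\eta)$, so dominated convergence applies.

(c) The conjugate of the new function is $d^*(\bm\xi-\bm b)$.
\end{proof}
By (c), the first-order term that distinguishes the functions of~\cite{farina} and~\cite{hfy} only translates the noise.
The same is true of the centering trick of~\cite{hfy}: centering at $\bm x'$ replaces $\bm\eta$ by $\bm\eta+\nabla d(\bm x')$.

\section{Extensive-form games}
\label{sec-efg}
From now on, we consider one player.
Let $\I\ne\emptyset$ be the set of information sets, and let $\A(I)$ be the set of actions at $I$, with $|\A(I)|\ge2$.
The set of sequences is $\Sigma:=\{\emp\}\cup\{(I,a)\mid I\in\I,\ a\in\A(I)\}$.
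By perfect recall, each $I$ has a parent sequence $p(I)\in\Sigma$, and the edges $p(I)\to I\to(I,a)$ form a tree rooted at $\emp$.
Let $\C(j):=\{I\in\I\mid p(I)=j\}$.
We call $I$ \textit{initial} if $p(I)=\emp$.
The \textit{strategy set} is
\[
Q:=\Bigl\{\bm x\in\R_{\ge0}^\Sigma\Bigm| x_\emp=1,\ x_{p(I)}=\sum_{a\in\A(I)}x_{I,a}\ \ \forall I\in\I\Bigr\}.
\]
Its vertices are $0/1$ vectors, called \textit{pure strategies}.

For each $I$, let $d_I$ be a continuous strictly convex function on the simplex over $\A(I)$.
The corresponding \textit{dilated function} is
\[
d(\bm x):=\sum_{I\in\I}x_{p(I)}\,d_I\bigl((x_{I,a}/x_{p(I)})_{a\in\A(I)}\bigr),
\]
where a term with $x_{p(I)}=0$ is zero.
Its conjugate is computed in bottom-up order~\cite{hoda}:
\begin{equation}
s_j:=\xi_j+\sum_{J\in\C(j)}v_J,\qquad
v_I:=d_I^*(\bm s_I),\qquad
d^*(\bm\xi)=s_\emp,
\label{eqn-soft}
\end{equation}
where $\bm s_I:=(s_{I,a})_{a\in\A(I)}$.
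Hence $d^*$ is differentiable, and the strategy $\nabla d^*(\bm\xi)$ has the action probabilities $\nabla d_I^*(\bm s_I)$ at $I$.
The perturbed best-response value satisfies a similar recursion:
\begin{equation}
S_j:=\xi_j+\eta_j+\sum_{J\in\C(j)}V_J,\qquad
V_I:=\max_{a\in\A(I)}S_{I,a},\qquad
h_Q(\bm\xi+\bm\eta)=S_\emp.
\label{eqn-hard}
\end{equation}
We write $v_I(\bm\xi)$ and $V_I(\bm\xi)$ when the argument matters.

Keeping only a non-empty subset of the actions at each information set defines a face of $Q$.
Both recursions hold on this face, with each $d_I$ restricted to the remaining actions.
To \textit{freeze} an information set means to keep exactly one of its actions.

The \textit{dilated entropy} $d_w$ with weights $w_I>0$ is given by $d_I(\bm z)=w_I\sum_az_a\ln z_a$, for which $d_I^*(\bm s)=w_I\ln\sum_ae^{s_a/w_I}$.
Define
\[
c_\emp:=1,\qquad
c_{I,a}:=w_I-\sum_{J\in\C(I,a)}w_J,\qquad
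W:=1+\sum_{J\in\C(\emp)}w_J.
\]
Substituting $\sum_ax_{I,a}=x_{p(I)}$ and collecting terms, as in~\cite[Lemma 5.2]{hfy}, we obtain
\begin{equation}
d_w(\bm x)=\sum_{j\in\Sigma}c_jx_j\ln x_j,
\qquad
\sum_{j\in\Sigma}c_jx_j=W
\qquad\forall\bm x\in Q.
\label{eqn-global}
\end{equation}
The coefficient $c_{I,a}$ is non-negative exactly when
\begin{equation}
w_I\ge\sum_{J\in\C(I,a)}w_J.
\label{eqn-super}
\end{equation}
The prox-function of~\cite{hfy} is $d_{\bar w}$, where
\[
\bar w_I:=1+\max_{a\in\A(I)}\sum_{J\in\C(I,a)}\bar w_J.
\]
Thus $\bar w_I$ is the largest number of information sets at or below $I$ that one pure strategy reaches.
For these weights, $c_j\ge1$ for all $j$, and $W=M_Q$.

\section{Noise over the strategy set}
\label{sec-noise}
In this section, we construct a noise that represents $d_w$.
Sequence $j$ receives a Gumbel variable whose scale is the coefficient $c_j$, together with one correction for each information set that follows it.
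Algorithm~\ref{alg-noise} uses $|\Sigma|+|\I|$ independent random numbers and $O(|\Sigma|)$ evaluations of elementary functions.

\begin{algorithm}[H]
\caption{Sampling the noise}
\label{alg-noise}
\begin{algorithmic}[1]
\Require positive weights satisfying~\eqref{eqn-super} for all $(I,a)$
\Ensure an independent noise $\bm\eta$ representing $d_w$
\For{$j\in\Sigma$}
    \State draw a standard Gumbel variable $G_j$
    \State $\eta_j\gets c_jG_j$, \ $\lambda\gets c_j$
    \For{$J\in\C(j)$}
        \State draw $\theta_J$ uniformly from $(0,\pi)$
        \State $\eta_j\gets\eta_j+K_{\lambda,w_J}(\theta_J)$
        \State $\lambda\gets\lambda+w_J$
    \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm-exist}
Assume that~\eqref{eqn-super} holds for all $(I,a)$, and let $\bm\eta$ be the output of Algorithm~\ref{alg-noise}.
Then, for every $\bm\xi\in\R^\Sigma$,
\begin{equation}
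\max_{\bm x\in Q}\,(\bm\xi+\bm\eta)^\T\bm x\eqd d_w^*(\bm\xi)+WG.
\label{eqn-main}
\end{equation}
In particular, $\bm\eta$ represents $d_w$.
The maximizer is independent of the maximum, and it is distributed as the pure strategy obtained by drawing an action independently at each information set according to $\nabla d_w^*(\bm\xi)$.
\end{theorem}
\begin{proof}
Let $a_I$ be the maximizing action in~\eqref{eqn-hard}.
We prove the following claims in bottom-up order:
\begin{enumerate}[(1)]
\item $V_I\eqd v_I+w_IG$;
\item $a_I$ is almost surely unique and has the distribution $\nabla d_I^*(\bm s_I)$;
\item $V_I$ and the actions $a_J$, for $J$ at or below $I$, are mutually independent.
\end{enumerate}
Assume them for all information sets below $I$.
Disjoint subtrees use disjoint random numbers.
Hence the variables $\eta_{I,a}$, the values $V_J$ for $J\in\bigcup_a\C(I,a)$, and the maximizing actions below $I$ are mutually independent.

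Fix $a\in\A(I)$.
List $\C(I,a)$ as $J_1,\dots,J_m$ in the order used by the algorithm, and let $\lambda_k:=c_{I,a}+w_{J_1}+\dots+w_{J_k}$.
Then
\begin{align*}
S_{I,a}-s_{I,a}
&\eqd\lambda_0G_0+\sum_{k=1}^m\bigl(w_{J_k}G_k+K_{\lambda_{k-1},w_{J_k}}(\theta_{J_k})\bigr)\\
&\eqd\lambda_mG=w_IG,
\end{align*}
where the first equality uses claim (1) for $J_1,\dots,J_m$, and the second uses Lemma~\ref{lem-kanter} $m$ times.
The variables $S_{I,a}$, $a\in\A(I)$, are independent of each other and of the actions below $I$.
Therefore (F1) gives the three claims for $I$.

The same computation at the sequence $\emp$ ends with $\lambda_m=W$.
It proves~\eqref{eqn-main} and shows that $S_\emp$ is independent of all the actions $a_I$.
Finally, $\bm\eta$ is integrable because $\ln\sin$ is integrable on $(0,\pi)$, and taking expectations in~\eqref{eqn-main} shows that it represents $d_w$.
\end{proof}

For the weights $\bar w$, every smoothed best response computed by EGT is therefore the expectation of an ordinary best response to noisy payoffs.
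The constant $M_Q$ is the scale of the Gumbel variable in~\eqref{eqn-main}.

We now apply this to online learning.
In round $k=1,\dots,T$, the player chooses a pure strategy $\bm x^k$ and then observes a payoff vector $\bm u^k\in[-1,1]^\Sigma$.
This vector may depend on the earlier rounds, but not on the randomness of round $k$.
With $\bm\xi^k:=\bm u^1+\dots+\bm u^k$, FTPL plays a maximizer $\bm x^k$ of $(\bm\xi^{k-1}+\mu\bm\eta^k)^\T\bm x$ over $Q$, where $\bm\eta^k$ is a new sample of the noise.

\begin{theorem}
\label{thm-regret}
Use Algorithm~\ref{alg-noise} with the weights $\bar w$.
Let $R:=\sum_jc_j/M_Q$ and $\mu:=\sqrt{T/(2\ln R)}$.
For payoff vectors in $[-1,1]^\Sigma$, FTPL satisfies
\[
\E\Bigl[\max_{\bm x\in Q}\sum_{k=1}^T(\bm u^k)^\T(\bm x-\bm x^k)\Bigr]
\le M_Q\sqrt{2T\ln R}\le M_Q\sqrt{2T\ln|\Sigma|}.
\]
\end{theorem}
\begin{proof}
Write $d=d_{\bar w}$.
Every sequence belongs to some pure strategy, and no pure strategy contains all sequences.
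Thus~\eqref{eqn-global} gives $c_j\le M_Q$ and $1<R\le|\Sigma|$.
The numbers $c_jx_j/M_Q$ sum to one, so Jensen's inequality gives
\[
0\le-d(\bm x)=\sum_{j:\,x_j>0}c_jx_j\ln\frac1{x_j}\le M_Q\ln R.
\]
Hence $h_Q\le d^*$ and $d^*(\bm0)\le M_Q\ln R$.

The function $d$ is $1/M_Q$-strongly convex for the $L_1$-norm~\cite[Theorem 5.1]{hfy}, so $d^*$ is $M_Q$-smooth for the $L_\infty$-norm.
With $\bar{\bm x}^k:=\nabla d^*(\bm\xi^{k-1}/\mu)$, we have
\[
\mu d^*(\bm\xi^k/\mu)-\mu d^*(\bm\xi^{k-1}/\mu)\le(\bm u^k)^\T\bar{\bm x}^k+\frac{M_Q}{2\mu}.
\]
Summing over $k$ yields
\[
h_Q(\bm\xi^T)-\sum_{k=1}^T(\bm u^k)^\T\bar{\bm x}^k
\le\mu M_Q\ln R+\frac{M_QT}{2\mu}=M_Q\sqrt{2T\ln R}.
\]
By Theorem~\ref{thm-exist}, $\bar{\bm x}^k$ is the conditional expectation of $\bm x^k$ given $\bm u^1,\dots,\bm u^k$.
Taking expectations completes the proof.
\end{proof}

Since $\dim Q=\sum_I(|\A(I)|-1)\ge(|\Sigma|-1)/2$, we have $|\Sigma|\le2N_Q$.
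The bound is therefore at most a constant times the bound $M_Q\sqrt{T\ln N_Q}$ of~\cite{cohen,negrea}, and Appendix~\ref{sec-app} gives a tree on which it is polynomially smaller.
If all pure strategies contain the same number of sequences, then~\eqref{eqn-global} forces $c_j=1$ for all $j$.
In that case, Algorithm~\ref{alg-noise} represents the regularizer $\sum_jx_j\ln x_j$ of Component Hedge~\cite{koolen} itself.

\section{Prox-functions represented by independent noise}
\label{sec-indep}
In this section, we start from an arbitrary dilated function.
We call a noise \textit{regular} if it is independent and the characteristic function of each coordinate vanishes on no interval.
The latter condition holds, for example, if $\E e^{\varepsilon|\eta_j|}<\infty$ for some $\varepsilon>0$, since the characteristic function is then analytic.

\begin{theorem}
\label{thm-class}
A dilated function $d$ is represented by a regular noise if and only if the following conditions hold.
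\begin{enumerate}[(i)]
\item For every non-initial $I$, there are $w_I>0$ and a vector $\bm b_I$ such that
\[
d_I(\bm z)=w_I\sum_{a\in\A(I)}z_a\ln z_a+\bm b_I^\T\bm z,
\]
and~\eqref{eqn-super} holds for all $a\in\A(I)$.
\item For every initial $I$, the function $d_I$ is represented on its simplex by
\[
\Bigl(\zeta_a+\sum_{J\in\C(I,a)}w_JG_J\Bigr)_{a\in\A(I)}
\]
for some regular noise $\bm\zeta$.
\end{enumerate}
Moreover, if a regular noise $\bm\eta$ represents $d$ and $I$ is non-initial, then $\eta_{I,a}$ is distributed as a translate of the variable that Algorithm~\ref{alg-noise} assigns to $(I,a)$.
\end{theorem}
\begin{proof}
Suppose that a regular noise $\bm\eta$ represents $d$.
For each $(I,a)$, define
\begin{equation}
U_{I,a}:=\eta_{I,a}+\sum_{J\in\C(I,a)}\bigl(V_J(\bm0)-v_J(\bm0)\bigr).
\label{eqn-u}
\end{equation}
The summands are independent, and so are the variables $U_{I,a}$, $a\in\A(I)$.
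If $\bm\xi$ is supported on the actions of $I$, then $\bm s_I$ ranges over all of $\R^{\A(I)}$, and
\begin{equation}
V_I=\max_{a\in\A(I)}(s_{I,a}+U_{I,a}).
\label{eqn-local}
\end{equation}

\textit{Step 1: for non-initial $I$, the distribution of $V_I(\bm\xi)-v_I(\bm\xi)$ does not depend on $\bm\xi$.}
Let $p(I)=(J,a)$, and choose another action $a'\in\A(J)$.
Keep all actions at and below $I$, and keep $a$ and $a'$ at $J$.
Freeze every other information set, choosing the actions that lead to $J$ at its ancestors.
On this face, put the payoffs $\bm\xi$ on the sequences below $I$, the payoff $r$ on $(J,a')$, and zero elsewhere.

In the perturbed problem, $a'$ is optimal if and only if $N+V_I(\bm\xi)\le r$.
Here $N$ is a fixed signed sum of distinct coordinates of $\bm\eta$ that are not below $I$, so it is independent of $V_I(\bm\xi)$.
In the smoothed problem, the probability of $a'$ depends only on $s_{J,a'}-s_{J,a}$.
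It therefore equals $H(r-v_I(\bm\xi))$ for a function $H$ that does not depend on $\bm\xi$.
By Lemma~\ref{lem-basic}(a) and (b),
\begin{equation}
\Prob\bigl(N+V_I(\bm\xi)-v_I(\bm\xi)\le r\bigr)=H(r)\qquad\forall r\in\R.
\label{eqn-conv}
\end{equation}
By regularity, the zeros of the characteristic function of $N$ form a finite union of closed sets without interior.
We can thus divide by this function on a dense set, and~\eqref{eqn-conv} determines the characteristic function of $V_I(\bm\xi)-v_I(\bm\xi)$ by continuity.

\textit{Step 2: for non-initial $I$, this distribution is Gumbel and $d_I$ is an entropy.}
Let $U$ have the distribution found in Step 1.
By~\eqref{eqn-local},
\begin{equation}
\max_{a\in\A(I)}(s_a+U_{I,a})\eqd d_I^*(\bm s)+U\qquad\forall\bm s\in\R^{\A(I)}.
\label{eqn-stable}
\end{equation}
Let $b_{I,a}$ be the value of $d_I$ at the vertex $a$ of the simplex.
Sending all coordinates except $s_a$ to $-\infty$ gives $U_{I,a}\eqd U-b_{I,a}$.
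Now send all but two coordinates to $-\infty$.
We find that the maximum of two independent copies of $U$, translated arbitrarily, is distributed as a translate of $U$.
By induction, the same holds for any number of copies, so (F2) applies.

If $U$ were constant, \eqref{eqn-stable} would give $d_I^*(\bm s)=\max_a(s_a-b_{I,a})$, which is not differentiable.
Hence $U$ is distributed as a translate of $w_IG$ for some $w_I>0$.
Then~\eqref{eqn-stable} and (F1) give
\[
d_I^*(\bm s)=w_I\ln\sum_{a\in\A(I)}e^{(s_a-b_{I,a})/w_I},
\]
which is the conjugate of the function in (i).

\textit{Step 3: the weights and the noise.}
Let $I$ be non-initial.
Apply Step 2 to $I$ and to each $J\in\C(I,a)$, and take characteristic functions in~\eqref{eqn-u}.
For some $r\in\R$, we obtain
\begin{equation}
\E e^{\ii t\eta_{I,a}}=e^{\ii rt}\,\frac{\gamma(w_It)}{\prod_{J\in\C(I,a)}\gamma(w_Jt)}.
\label{eqn-cf}
\end{equation}
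The modulus of the left-hand side is at most one.
Letting $t\to\infty$ and using~\eqref{eqn-gamma} proves~\eqref{eqn-super}.
By the proof of Theorem~\ref{thm-exist}, the variable of Algorithm~\ref{alg-noise} satisfies~\eqref{eqn-cf} with $r=0$, which proves the last assertion of the theorem.

If $I$ is initial and $\bm\xi$ is supported on its actions, then the other initial information sets contribute only constants to $\E S_\emp$ and $s_\emp$.
By~\eqref{eqn-local}, the vector $(U_{I,a})_a$ represents $d_I$.
It has the form in (ii) by~\eqref{eqn-u} and Step 2.

\textit{Step 4: sufficiency.}
Assume (i) and (ii).
For non-initial $I$, generate $\eta_{I,a}$ as in Algorithm~\ref{alg-noise} and subtract $b_{I,a}$.
For each initial $I$, use an independent copy of its noise $\bm\zeta$, and let $\eta_\emp=0$.
This noise is regular, since the right-hand side of~\eqref{eqn-cf} has no zeros.
The induction in Theorem~\ref{thm-exist} gives $V_J\eqd v_J+w_JG$ for every non-initial $J$.
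By (ii), $\E V_I-v_I$ is then constant in $\bm\xi$ for every initial $I$.
Summing over these $I$ shows that $\bm\eta$ represents $d$.
\end{proof}

For dilated entropies, regularity is unnecessary, and the inequality extends to the initial information sets with at least three actions.

\begin{theorem}
\label{thm-threshold}
Suppose that $d_w$ is represented by an independent noise.
Then~\eqref{eqn-super} holds whenever $I$ is non-initial or $|\A(I)|\ge3$.
Consequently, if every initial information set has at least three actions, then $d_w$ is represented by an independent noise if and only if all the coefficients $c_j$ are non-negative.
\end{theorem}
\begin{proof}
Steps 1--3 above used regularity only to divide by the characteristic function of $N$.
For $d_w$, the function $H$ in~\eqref{eqn-conv} is the distribution function of $w_J(G_1-G_2)$, whose characteristic function has no zeros.
Hence that of $N$ has none, and~\eqref{eqn-super} follows for non-initial $I$.

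Let $I$ be initial with $|\A(I)|\ge3$, and let $\varphi_a$ be the characteristic function of $U_{I,a}$.
We use the device of pairwise differences~\cite{kotlarski}.
The vector $(U_{I,a})_a$ represents $d_I$, so Lemma~\ref{lem-basic}, applied to an edge of the simplex, gives $U_{I,a}-U_{I,a'}\eqd w_I(G_1-G_2)$ for $a\ne a'$.
Thus $|\varphi_a(t)\varphi_{a'}(t)|=|\gamma(w_It)|^2$.
Comparing the three pairs among three actions gives
\[
|\gamma(w_It)|=|\varphi_a(t)|\le\prod_{J\in\C(I,a)}|\gamma(w_Jt)|,
\]
where the inequality follows from~\eqref{eqn-u} and Step 2.
Now~\eqref{eqn-gamma} implies~\eqref{eqn-super}.
The converse direction is Theorem~\ref{thm-exist}.
\end{proof}

\section{Prox-functions represented by dependent noise}
\label{sec-dep}
In this section, the noise may have any joint distribution.
A bound that compares only adjacent levels would lose a factor at each level, so we compare an information set with descendants at arbitrary depths.

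\begin{definition}
Distinct information sets $J_1,\dots,J_m$ are parallel below $(I,a)$ if they all lie below $(I,a)$, none lies below another, and some pure strategy $\bm x$ satisfies $x_{p(J_k)}=1$ for all $k$.
\end{definition}
For $t>0$, let $g(t):=\ln(\sinh(t)/t)$.
We have $g(t)=t^2/6+O(t^4)$ as $t\to0$, and
\begin{equation}
t-\ln(1+2t)\le g(t)\le\min\{t,\ t^2/6\}.
\label{eqn-g}
\end{equation}
The lower bound follows from $1-e^{-2t}\ge2t/(1+2t)$, and the upper bounds follow by comparing power series.

\begin{lemma}
\label{lem-fourier}
Suppose that $d_w$ is represented by a noise.
Let $J_1,\dots,J_m$ be parallel below $(I,a)$.
Let $n_0\ge1$ and $n\ge2$ be integers such that $|\A(I)|\ge n_0+1$ and $|\A(J_k)|\ge n$ for all $k$.
Then, for every $t>0$,
\begin{equation}
\sum_{k=1}^m\bigl(g(w_{J_k}t)-n\,g(w_{J_k}t/n)\bigr)\le g(w_It)+n_0\,g(w_It/n_0).
\label{eqn-fourier}
\end{equation}
\end{lemma}
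\begin{proof}
Write $w_k:=w_{J_k}$.
Keep $a$ and $n_0$ other actions at $I$, and keep $n$ actions at each $J_k$.
Freeze all other information sets consistently with a pure strategy that reaches every $J_k$.
Put the payoff $\xi_{kl}$ on action $l$ of $J_k$, the payoff $r_q$ on the $q$th other action of $I$, and zero elsewhere.
The perturbed value of that action is $r_q+Y_q$, and the perturbed and smoothed values of $a$ are
\[
S=N+\sum_{k=1}^m\max_l\,(\xi_{kl}+Z_{kl}),
\qquad
s=\sum_{k=1}^mw_k\ln\sum_{l=1}^ne^{\xi_{kl}/w_k}.
\]
Here $N$, $Y_q$, and $Z_{kl}$ are fixed sums of coordinates of the noise, and they may be dependent.

By Lemma~\ref{lem-basic} and (F1), for all $r_1,\dots,r_{n_0}$,
\[
\Prob(r_q+Y_q\le S\ \ \forall q)=\Prob(r_q+w_IG_q\le s+w_IG_0\ \ \forall q).
\]
Hence $(Y_q-S)_q\eqd(w_IG_q-w_IG_0-s)_q$.
If $\bar Y$ denotes the average of the $Y_q$, then
\[
\E e^{\ii t(S-\bar Y)}=e^{\ii ts}\,\gamma(w_It)\,\gamma(-w_It/n_0)^{n_0}.
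\]
Put $Z'_{kl}:=w_kG_{kl}$ and
\[
B(t):=\frac{\gamma(w_It)\,\gamma(-w_It/n_0)^{n_0}}{\prod_k\gamma(w_kt)}.
\]
Using (F1) again, we can rewrite the last identity as
\[
\E\Bigl[e^{\ii t(N-\bar Y)}\prod_ke^{\ii t\max_l(\xi_{kl}+Z_{kl})}\Bigr]
=B(t)\,\E\Bigl[\prod_ke^{\ii t\max_l(\xi_{kl}+Z'_{kl})}\Bigr].
\]

Fix $t>0$, and take right derivatives with respect to $\xi_{11},\dots,\xi_{m1}$ in turn.
Each derivative acts on one factor, whose difference quotients are bounded by $t$, so it can be taken inside the expectations.
After division by $(\ii t)^me^{\ii t\sum_k\xi_{k1}}$, we get
\begin{align*}
&\E\Bigl[e^{\ii t(N-\bar Y+\sum_kZ_{k1})}\,\mathbf 1\{Z_{kl}-Z_{k1}\le\xi_{k1}-\xi_{kl}\ \ \forall k,l\}\Bigr]\\
&\qquad=B(t)\,\E\Bigl[e^{\ii t\sum_kZ'_{k1}}\,\mathbf 1\{Z'_{kl}-Z'_{k1}\le\xi_{k1}-\xi_{kl}\ \ \forall k,l\}\Bigr].
\end{align*}
The two sides are the values of two finite complex measures on a lower orthant of $\R^{m(n-1)}$, whose coordinates $\delta_{kl}$, $l\ge2$, are the differences in the indicators.
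The orthant is arbitrary, so the measures are equal.
Integrating $\exp\bigl((\ii t/n)\sum_{k,\,l\ge2}\delta_{kl}\bigr)$ against them gives
\[
\E\exp\Bigl(\ii t\Bigl(N-\bar Y+\frac1n\sum_{k,l}Z_{kl}\Bigr)\Bigr)=B(t)\prod_k\gamma(w_kt/n)^n.
\]
The modulus of the left-hand side is at most one, and $|\gamma(t)|^2=e^{-g(\pi|t|)}$ by~\eqref{eqn-gamma}.
Taking logarithms and replacing $\pi t$ by $t$ proves~\eqref{eqn-fourier}.
\end{proof}

\begin{theorem}
\label{thm-dep}
Suppose that $d_w$ is represented by a noise.
Let $J_1,\dots,J_m$ be parallel below $(I,a)$, with $w_{J_1}\ge\dots\ge w_{J_m}$.
\begin{enumerate}[(a)]
\item For every $k$, we have $w_{J_k}\le11\,w_I/k$.
\item If $n\ge2$, $|\A(I)|\ge n+1$, and $|\A(J_k)|\ge n$ for all $k$, then
\[
\sum_{k=1}^mw_{J_k}\le\Bigl(1+\frac{1+m\ln(1+4\sqrt n)}{\sqrt n}\Bigr)w_I.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $u>0$, we have $g(2u)-2g(u)=\ln(u\coth u)\ge\max\{0,\ln u\}$.
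Apply Lemma~\ref{lem-fourier} with $n_0=1$, $n=2$, and $t=2e/w_{J_k}$.
The first $k$ terms on the left are at least one, and the others are non-negative.
Thus $k\le2g(w_It)\le4e\,w_I/w_{J_k}$, and $4e<11$.

(b) Let $\rho_k:=w_{J_k}/w_I$.
Lemma~\ref{lem-fourier} with $n_0=n$ gives, after rescaling $t$,
\[
\sum_kg(\rho_kt)\le g(t)+n\,g(t/n)+n\sum_kg(\rho_kt/n).
\]
Letting $t\to0$ yields $\sum_k\rho_k^2\le(n+1)/(n-1)\le3$, so that $\rho_k\le2$.
By~\eqref{eqn-g},
\[
t\sum_k\rho_k-m\ln(1+4t)\le t+\frac{4t^2}{6n}.
\]
It remains to take $t=\sqrt n$.
\end{proof}

For fixed $m$, the bound in (b) tends to~\eqref{eqn-super} as the numbers of actions grow.
Part (a) has the following consequences for the whole tree.

\begin{theorem}
\label{thm-envelope}
Suppose that $d_w$ is represented by a noise.
\begin{enumerate}[(a)]
\item There are weights $\hat w$ such that $d_{\hat w}$ is represented by an independent noise and
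\[
w_I\le\hat w_I\le11(1+\ln M_Q)\,w_I\qquad\forall I\in\I.
\]
\item If all weights are at least one and no set $\C(I,a)$ has exactly one element, then $w_I\ge\bar w_I/22$ for all $I\in\I$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In bottom-up order, define
\[
\hat w_I:=\max\Bigl\{w_I,\ \max_{a\in\A(I)}\sum_{J\in\C(I,a)}\hat w_J\Bigr\}.
\]
These weights satisfy~\eqref{eqn-super}, so Theorem~\ref{thm-exist} applies.
Choices of actions in disjoint subtrees are compatible.
By induction, $\hat w_I$ is therefore either $w_I$ or $\sum_{k=1}^mw_{J_k}$ for a family that is parallel below some $(I,a)$.
Such a family has $m\le M_Q$, and Theorem~\ref{thm-dep}(a) bounds the sum by $11(1+\ln m)w_I$.

(b) We may assume that $\bar w_I>1$.
Some pure strategy reaches $\bar w_I$ information sets at or below $I$.
They form a rooted tree in which no node has exactly one child, so this tree has $m\ge\bar w_I/2$ leaves.
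The leaves are parallel below the action chosen at $I$.
Theorem~\ref{thm-dep}(a) with $k=m$ gives $1\le11w_I/m$.
\end{proof}

On the trees in (b), the weights of~\cite{hfy} are thus within a constant factor of the smallest weights $w\ge1$ that any noise can represent.
Our last theorem shows that the logarithm in (a) is needed.

\begin{theorem}
For every $m\ge2$, there are a strategy set with $M_Q=m+2$, an information set $I$, and weights $w$ with the following properties.
The function $d_w$ is represented by a noise, but if $w'\ge w$ and $d_{w'}$ is represented by an independent noise, then $w'_I\ge w_I\sum_{k=1}^m1/k$.
\end{theorem}
\begin{proof}
Take one initial information set $I$ with three actions.
One action $a$ is followed by $J_1,\dots,J_m$, each with two actions, and there are no other information sets.
Let $w_I=1$ and $w_{J_k}=1/k$.
The assertion about $w'$ follows from Theorem~\ref{thm-threshold}.

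Let $X_1,\dots,X_m$ be uniform on $(0,1)$, and let $L$ have the gamma distribution with shape $m+1$ and scale one, all independent.
Set $\eta_\emp=0$ and
\[
\eta_{J_k,1}=-\frac{\ln X_k}{k},\qquad
\eta_{J_k,2}=-\frac{\ln(1-X_k)}{k},\qquad
\eta_{I,a}=-\ln L.
\]
Give independent standard Gumbel variables to the other two actions of $I$.
Then
\begin{align*}
\Prob(V_{J_k}\le r)
&=\Prob\bigl(e^{k(\xi_{J_k,1}-r)}\le X_k\le1-e^{k(\xi_{J_k,2}-r)}\bigr)\\
&=\max\bigl\{0,\ 1-e^{k(v_{J_k}-r)}\bigr\},
\end{align*}
so $V_{J_k}-v_{J_k}$ is exponential with mean $1/k$.
The characteristic function of $S_{I,a}-s_{I,a}$ is therefore
\[
\frac{\Gamma(m+1-\ii t)}{m!}\prod_{k=1}^m\frac{1}{1-\ii t/k}=\Gamma(1-\ii t).
\]
Hence $S_{I,a}\eqd s_{I,a}+G$, and (F1) gives $h_Q(\bm\xi+\bm\eta)\eqd d_w^*(\bm\xi)+G$.
\end{proof}

\section{Conclusions}
\label{sec-conclusions}
We showed that smoothing by the prox-function of Habara, Fukuda, and Yamashita is the same as adding an explicit independent noise to the sequences.
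This improves the regret bound of FTPL on strategy sets for payoffs bounded in each coordinate.
At non-initial information sets, regular noise represents no dilated functions other than entropies with non-negative coefficients, up to linear terms.
For dilated entropies, dependence relaxes the weights by at most a logarithmic factor.
Two problems remain open: whether regularity can be dropped from Theorem~\ref{thm-class}, and how to describe exactly the weights that dependent noise can represent on a given tree.

\appendix
\section{Toy instances}
\label{sec-app}

\subsection{Kuhn poker}
For each of the three cards, player 1 first chooses between check and raise, and after a check may have to choose between call and fold.
These two information sets have the weights $\bar w=2$ and $\bar w=1$, so $M_Q=7$.
For each card, Algorithm~\ref{alg-noise} gives
\[
\eta_{\mathrm{raise}}=2G_1,\qquad
\eta_{\mathrm{check}}=G_2-2\ln\bigl(2\cos(\theta/2)\bigr),\qquad
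\eta_{\mathrm{call}}=G_3,\qquad
\eta_{\mathrm{fold}}=G_4.
\]

\subsection{A balanced tree}
Consider a tree with one initial information set and $\ell$ levels of information sets, each with two actions.
Every action above the last level is followed by two information sets.
A pure strategy makes $2^\ell-1$ binary choices, so $M_Q=2^\ell$ and $N_Q=2^{M_Q-1}$.
On the other hand, $|\Sigma|=1+2(4^\ell-1)/3\le M_Q^2$.
Theorem~\ref{thm-regret} therefore gives an expected regret of at most $2M_Q\sqrt{T\ln M_Q}$, whereas $M_Q\sqrt{T\ln N_Q}$ is of order $M_Q^{3/2}\sqrt T$.

\end{document}
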